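# Sharp rates and efficient calibration of individual-based epidemic models on contact networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Categorical Approximate Likelihood (CAL) of Rimella et al. (2025) is a cheap substitute for the likelihood of a partially observed individual-based epidemic model. Its maximizer is known to be consistent when covariates are i.i.d. and each pair of the $N$ individuals interacts with strength $O(1/N)$. We study it on arbitrary weighted networks with bounded total contact per individual. Its behavior is governed by one number $\delta_N$, equal to $1/D$ on a $D$-regular graph. The estimator is consistent whenever $\delta_N\to0$. For smooth identifiable models its error is $O(N^{-1/2}+\delta_N)$, and this order is attained on every network. When $\delta_N\to0$, however slowly, we also prove a central limit theorem, establish local asymptotic normality of the exact likelihood, and construct an asymptotically efficient correction of the estimator.

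## 1 Introduction

Individual-based models describe an epidemic through the disease state of each person or farm, so they can use individual covariates and contact data. When the states are observed with error, the likelihood is a sum over exponentially many population histories. Rimella et al. (2025) avoid this sum by running one filter per individual and coupling the filters through expected infection pressures. Their main theorem shows that the maximizer of the resulting Categorical Approximate Likelihood (CAL) is strongly consistent as the population size $N$ grows.

That theorem requires dense interaction and i.i.d. covariates. It gives no rate, no limit law and no comparison with exact likelihood inference. We address these questions on general contact networks, where an individual may meet a vanishing fraction of the population.

Our contributions are as follows. **(1)** We prove consistency under the network condition $\delta_N\to0$, where $\delta_N$ is an inverse effective degree. The covariates are arbitrary, the networks need not converge, and the support assumption is weaker. **(2)** We show that the worst-case error on each network is of exact order $N^{-1/2}+\delta_N$. In particular, $\delta_N\to0$ is necessary. **(3)** We prove a central limit theorem, whose centering is displaced by $O(\delta_N)$. **(4)** We determine the Fisher information of the exact model to first order and attain it with a corrected estimator, with no condition on the speed at which $\delta_N\to0$.

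Sections 2 and 3 define the model and the CAL. Section 4 treats the maximum CAL estimator, Section 5 treats the correction, and Section 6 discusses limitations. The proofs are in the appendices.

### 1.1 Motivating example

Consider an SIS epidemic on a $D$-regular graph. A susceptible individual $n$ with $i$ infective neighbors becomes infective with probability $1-\exp(-\beta_n i/D)$, where $\beta_n$ depends on covariates. Individuals are tested at random, with imperfect sensitivity and specificity.

Here $\delta_N=1/D$. The earlier theory concerns $D$ of order $N$. Subject to identifiability, our results give consistency for any $D\to\infty$ and a central limit theorem around the truth for $D\gg\sqrt N$. If a positive background infection rate is added, the corrected estimator is efficient even for $D=\log\log N$.

### 1.2 Related work

The closest result is Theorem 1 of Rimella et al. (2025), which follows the consistency theory of Whitehouse et al. (2023) for compartmental models.

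The accuracy of mean-field *dynamics* on networks is well studied. Sridhar and Kar (2021) and Horváth and Keliger (2022) control it through a Frobenius norm, a type of condition also used by Basak and Mukherjee (2017). Keliger and Ráth (2024) obtain errors of order one over the degree. Our Lemma 6 is an estimate of that kind which also covers filters driven by observations. Shkolnikov and Yeung (2026) prove a central limit theorem for interacting diffusions when degrees exceed $\sqrt N$.

Della Maestra and Hoffmann (2022) and Nash et al. (2026) prove efficiency results for directly observed mean-field particles. Lee et al. (2025) prove local asymptotic normality for Gaussian mixtures with hidden Ising labels. Apart from the Curie–Weiss model, they assume high temperature and degrees above $\sqrt{N\log N}$. Our model is different, and we need neither weak interaction nor a growth rate for the degrees.

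Several of our tools adapt familiar ideas. These are covariance bounds through influence matrices (Föllmer, 1982), normal approximation through second differences (Chatterjee, 2008), and the resolvent form of mean-field fluctuations (Tanaka, 1984). The correction combines optimal estimating functions (Godambe and Heyde, 1987) with bias removal by simulation (Gouriéroux et al., 1993; Kuk, 1995).

## 2 Individual-based model on a network

### 2.1 Notation

We write $\mathbb O_M$ for the one-hot vectors of length $M$, $|\cdot|$ for the Euclidean norm, and $\lambda[f]$ for the integral of $f$ under $\lambda$.

We fix the number of states $M$, the horizon $T$, a compact set $\Theta\subset\mathbb R^p$ and the data-generating parameter $\theta^\star\in\Theta$. Everything else may vary with $N$. Constants $C,c>0$ depend only on these fixed objects and on the bounds in our assumptions, never on $N$ or the network. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to $\theta^\star$.

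For bounded matrices $\Xi_N$, a sequence is *asymptotically $\mathcal N(0,\Xi_N)$* if it converges in law to $\mathcal N(0,\Xi)$ along every subsequence on which $\Xi_N\to\Xi$.

### 2.2 Model

Individual $n$ has states $x_{n,t}\in\mathbb O_M$ for $0\le t\le T$ and observations $y_{n,t}\in\mathbb O_{M+1}$ for $1\le t\le T$. Covariates are absorbed in the index $n$.

**Latent dynamics.** Initial states are independent with laws $p_{n,0}(\theta)$. Given a known contact matrix $A=(a_{nk})$ and vectors $d_{nk}(\theta)\in[0,C_0]^M$, the pressure on $n$ is

$$
\eta_{n,t}=\sum_k a_{nk}\,d_{nk}(\theta)^\top x_{k,t}.
$$

Given the past, individuals move independently from time $t$ to $t+1$, with transition matrices $K_n(\eta_{n,t},\theta)$.

**Observations.** Given the states, observations are independent, and $y_{n,t}$ has probability vector $x_{n,t}^\top G_n(\theta)$.

**Paths.** A path is $z=(z_0,\dots,z_T)$, where $z_0=x_0$ and $z_t=(x_t,y_t)$. Its record is $y=y_{1:T}$. For a prescribed sequence $\eta=\eta_{0:T-1}\in[0,C_0]^T$, put

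$$
p_n(z\mid\eta,\theta)=x_0^\top p_{n,0}(\theta)\prod_{t=1}^T\kappa_n(z_t\mid z_{t-1},\eta_{t-1},\theta),
$$

where $\kappa_n=[x_{t-1}^\top K_n(\eta_{t-1},\theta)x_t]\,[x_t^\top G_n(\theta)y_t]$. This is a one-individual hidden Markov model. Let $q_n(y\mid\eta,\theta)$ be the law of its record.

Write $Z_n$ and $Y_n$ for the path and record of individual $n$. The population $Z=(Z_n)$ has law

$$
P_\theta(Z)=\prod_n p_n(Z_n\mid\eta_n,\theta),
$$

where $\eta_n$ depends on $Z$ and $\theta$. The exact likelihood $P_\theta(Y)$ is its marginal on $Y=(Y_n)$.

## 3 The Categorical Approximate Likelihood

Let $\phi_{n,t}(y,\eta,\theta)$ be the conditional mean of $x_t$ given $y_{1:t}$ under $p_n(\cdot\mid\eta,\theta)$. It depends on $\eta$ only through $\eta_{0:t-1}$. The CAL algorithm of Rimella et al. (2025) computes, forward in time,

$$
\tilde\eta_{n,t}(\theta)=\sum_k a_{nk}\,d_{nk}(\theta)^\top\phi_{k,t}(Y_k,\tilde\eta_k(\theta),\theta),
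\qquad
\ell(\theta)=\sum_n\log q_n(Y_n\mid\tilde\eta_n(\theta),\theta).
\tag{1}
$$

Indeed, its prediction and correction steps are the forward algorithm for $p_n(\cdot\mid\tilde\eta_n,\theta)$. Let $\hat\theta_N$ be any measurable maximizer of the log-CAL $\ell$.

## 4 Consistency and rate of the maximum CAL estimator

### 4.1 Definitions and assumptions

The network enters our bounds through

$$
\delta_N=\frac1N\operatorname{tr}(A+A^2).
$$

Dense interaction, $a_{nk}=1/N$, gives $\delta_N=2/N$. The adjacency matrix of a $D$-regular graph, divided by $D$, gives $\delta_N=1/D$.

Borrowing the terminology of Rimella et al., define the *saturated* path laws recursively in time by

$$
\lambda_n^\theta=p_n(\cdot\mid\eta_n^\infty(\theta),\theta),
\qquad
\eta^\infty_{n,t}(\theta)=\sum_k a_{nk}\,d_{nk}(\theta)^\top\lambda_k^\theta[x_t].
$$

Let $\nu_n^\theta$ be the law of the record under $\lambda_n^\theta$, and set

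$$
h_N(\theta)^2=\frac1N\sum_n|\nu_n^\theta-\nu_n^{\theta^\star}|^2 .
$$

Assumption 1 bounds the total contact of each individual. Directed interaction is allowed, because $d_{nk}$ need not be symmetric. Assumption 2 concerns continuity. Assumption 3 restricts only the support of the records. It holds for any $K_n$ if the entries of $G_n$ are bounded below, so infection probabilities may vanish at zero pressure. Assumption 4 is needed for rates, and Assumption 5 only for efficiency.

**Assumption 1.** $A$ is symmetric, with nonnegative entries and row sums at most $1$.

**Assumption 2.** The functions $p_{n,0}$, $K_n(\eta,\cdot)$, $G_n$ and $d_{nk}$ have a common modulus of continuity in $\theta$. The $K_n$ are uniformly Lipschitz in $\eta\in[0,C_0]$.

**Assumption 3.** There are $m_0>0$ and sets $\mathsf Y_n$ such that, for all $\eta$ and $\theta$, $q_n(\cdot\mid\eta,\theta)$ is at least $m_0$ on $\mathsf Y_n$ and zero elsewhere.

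**Assumption 4.** $\Theta$ is convex, with $\theta^\star$ in its interior. The functions in Assumption 2 have continuous, uniformly bounded derivatives in $(\eta,\theta)$ up to order three. There is $c_0>0$ such that $h_N(\theta)\ge c_0|\theta-\theta^\star|$ on $\Theta$.

**Assumption 5.** There are $m_0>0$ and sets $\mathsf Z_n$ such that, for all $\eta$ and $\theta$, $p_n(\cdot\mid\eta,\theta)$ is at least $m_0$ on $\mathsf Z_n$ and zero elsewhere.

### 4.2 Main theorems and outline of the proof

**Contrast function.** Averaging the filters in (1) under the true saturated laws gives

$$
\begin{aligned}
\bar\eta_{n,t}(\theta)&=\sum_k a_{nk}\,d_{nk}(\theta)^\top\nu_k^{\theta^\star}[\phi_{k,t}(\cdot,\bar\eta_k(\theta),\theta)],\\
\bar\ell(\theta)&=\frac1N\sum_n\nu_n^{\theta^\star}[\log q_n(\cdot\mid\bar\eta_n(\theta),\theta)].
\end{aligned}
\tag{2}
$$

We show that $\ell/N$ is uniformly close to $\bar\ell$, and that $\bar\ell(\theta^\star)-\bar\ell(\theta)\ge c\,h_N(\theta)^2$. This gives the first result.

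**Theorem 1.** *Under Assumptions 1–3, for every $\epsilon>0$ there is $C_\epsilon$ such that, for all $N$,*

$$
\mathbb P\big(h_N(\hat\theta_N)^2>\epsilon+C\sqrt{\delta_N}\big)\le C_\epsilon e^{-N/C_\epsilon}.
$$

*In particular, $h_N(\hat\theta_N)\to0$ almost surely if $\delta_N\to0$.*

Appendix B.2 deduces the conclusion of Rimella et al. for dense interaction and i.i.d. covariates.

**Bias and fluctuations.** Pressures fluctuate on the scale $\sqrt{\delta_N}$, but their first-order contributions cancel in the mean of the score. This leaves a bias of order $\delta_N$. Let $\theta_N^\circ$ be a maximizer of $\theta\mapsto\mathbb E\,\ell(\theta)$, and put

$$
H_N=-\nabla^2\bar\ell(\theta^\star),\qquad V_N=N^{-1}\operatorname{Var}\nabla\ell(\theta^\star).
$$

**Theorem 2.**

*(a) Under Assumptions 1–4, $|\theta_N^\circ-\theta^\star|\le C\delta_N$ and $H_N\succeq cI$. For all $N$ and $u\ge1$,*

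$$
\mathbb P\Big(|\hat\theta_N-\theta^\star|>C\big(\delta_N+\sqrt{u/N}\big)\Big)\le e^{-u}.
$$

*(b) If also $\delta_N\to0$, then $\sqrt N(\hat\theta_N-\theta_N^\circ)$ is asymptotically $\mathcal N(0,H_N^{-1}V_NH_N^{-1})$.*

*(c) There is one susceptible–infective model such that, for every $N$ and every $A$ satisfying Assumption 1, Assumptions 2–5 hold with universal constants and*

$$
|\theta_N^\circ-\theta^\star|\ge c\,\delta_N,
\qquad
\mathbb E|\hat\theta_N-\theta^\star|^2\ge c\,(\delta_N^2+N^{-1}).
$$

Thus, along a given sequence of networks, $\hat\theta_N$ is consistent for all models satisfying Assumptions 2–4 if and only if $\delta_N\to0$. One may replace $\theta_N^\circ$ by $\theta^\star$ in (b) for all these models if and only if $\sqrt N\delta_N\to0$.

Even with dense interaction, $V_N$ can be asymptotically larger than $H_N$, and $\hat\theta_N$ can be inefficient (Appendix B.4). Intervals based on the curvature of the CAL can therefore remain too narrow as $N$ grows. This is compatible with the undercoverage reported by Rimella et al. (2025, Section 5.1).

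## 5 An efficient correction

### 5.1 The estimating function and the algorithm

Suppose Assumptions 1–5 hold. Fix $\theta$ and omit it from the notation. Let $\mathcal H$ be the space of arrays $f=(f_n)$ of functions $f_n:\mathsf Z_n\to\mathbb R$, each taken modulo constants, with inner product

$$
\langle f,f'\rangle=\frac1N\sum_n\operatorname{Cov}_{\lambda_n}(f_n,f_n').
$$

Let $\mathcal H_Y$ be the subspace of arrays that depend only on records. With $t$ ranging over $0,\dots,T-1$, define

$$
\begin{aligned}
v_{n,t}(z)&=\partial_{\eta_t}\log p_n(z\mid\eta_n^\infty,\theta),\\
s_n(z)&=\partial_\theta\log p_n(z\mid\eta_n^\infty,\theta)+\sum_t v_{n,t}(z)\sum_k a_{nk}(\nabla d_{nk})^\top\lambda_k[x_t],\\
(Rf)_k(z)&=\sum_{n,t}a_{nk}\operatorname{Cov}_{\lambda_n}(v_{n,t},f_n)\,d_{nk}^\top x_t .
\end{aligned}
$$

Here $\partial_\theta$ holds $\eta$ fixed. Under $\lambda_n$, the score $v_{n,t}$ has mean zero given $z_{0:t}$. So if $f$ depends only on times up to $t$, then $Rf$ depends only on times before $t$. Hence $R^{T+1}=0$, and $U=(I-R)^{-1}$ is a finite sum of powers of $R$.

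For each coordinate $i\le p$, let $g^\theta_i\in\mathcal H_Y$ minimize $\|s_i-Ug\|$. Write $g_n^\theta(y)\in\mathbb R^p$ for the resulting function of the record of $n$, centered under $\nu_n^\theta$. Define

$$
J_N(\theta)=\big(\langle Ug_i^\theta,Ug_j^\theta\rangle\big)_{i,j\le p},
\qquad
F^\theta(Y)=\frac1N\sum_n g_n^\theta(Y_n).
$$

**Algorithm 1.** Put $r=\lceil\log N\rceil$ and $\theta^{(0)}=\hat\theta_N$. For $j=0,\dots,r-1$:

1. Simulate $r$ independent data sets from the exact model at $\theta^{(j)}$. Let $\bar F_j$ be the average of $F^{\hat\theta_N}$ over them.
2. Let $\theta^{(j+1)}$ be the Euclidean projection onto $\Theta$ of
$$
\theta^{(j)}+J_N(\hat\theta_N)^{-1}\big(F^{\hat\theta_N}(Y)-\bar F_j\big).
$$

Return $\check\theta_N=\theta^{(r)}$. If $J_N(\hat\theta_N)$ is singular, return $\hat\theta_N$.

### 5.2 Efficiency theorem and outline of the proof

**The exact score.** The complete-data score is close to a sum of functions of individual paths. The exact score is its conditional expectation given $Y$. Gibbs updates of individual hidden paths preserve that conditional expectation, and they nearly preserve additivity. They also reduce the variance, unless the sum already depends almost entirely on the records. A number of update rounds independent of $N$ therefore shows that the exact score is nearly additive in the records. No mixing property of the posterior is needed.

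Write $J_N=J_N(\theta^\star)$ and $\Lambda_N=\sqrt N\,\big(F^{\theta^\star}(Y)-\mathbb EF^{\theta^\star}(Y)\big)$.

**Theorem 3.** *Under Assumptions 1–5, $cI\preceq J_N\preceq CI$, and the following hold.*

*(a) If $\delta_N\to0$, the Fisher information of $Y$ at $\theta^\star$ is $NJ_N+o(N)$, and $\Lambda_N$ is asymptotically $\mathcal N(0,J_N)$. For each $u\in\mathbb R^p$,*

$$
\log\frac{P_{\theta^\star+u/\sqrt N}(Y)}{P_{\theta^\star}(Y)}=u^\top\Lambda_N-\tfrac12u^\top J_Nu+o_{\mathbb P}(1).
$$

*(b) If $\delta_N\to0$, then*

$$
\sqrt N(\check\theta_N-\theta^\star)=J_N^{-1}\Lambda_N+o_{\mathbb P}(1),
\qquad
\sqrt N\,J_N(\hat\theta_N)^{1/2}(\check\theta_N-\theta^\star)\Rightarrow\mathcal N(0,I).
$$

*(c) There is a constant $\delta_0>0$ such that $\check\theta_N-\theta^\star=O_{\mathbb P}(N^{-1/2})$ whenever $\delta_N\le\delta_0$ for all large $N$.*

Take a subsequence on which $J_N\to J$. By (a) and the convolution theorem (Hájek, 1970), the limit law of any regular estimator is $\mathcal N(0,J^{-1})$ convolved with another law. By (b) and Le Cam's third lemma, $\check\theta_N$ is regular and attains this bound. Part (c) covers graphs of large fixed degree, on which $\hat\theta_N$ can be inconsistent.

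## 6 Discussion, limitations and future work

The cost of the categorical approximation is a bias of order $\delta_N$, together with a possible loss of efficiency. Both can be removed whenever $\delta_N\to0$.

Our horizon is fixed, and the constants depend on it. For fixed $T$, a simulation, or an application of $R$ or its adjoint, has cost linear in the number of individuals and edges. The least-squares problem for $g^\theta$ has bounded condition number. However, enumerating one-individual paths costs exponentially in $T$, so long records would require a further numerical approximation.

Assumption 1 excludes hubs of unbounded influence. We do not claim efficiency at bounded degree, and Theorem 3(c) need not cover small households with strong transmission.

## A Preliminaries

Assumptions 1 and 2 hold throughout this appendix. The data-generating parameter may be any point of $\Theta$, with the same constants. We write $\delta=\delta_N\le2$.

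### A.1 Notation and standard tools

Besides the inequalities of Azuma, Hoeffding, Efron–Stein and Pinsker, we use two standard results.

* **Martingale CLT** (McLeish, 1974). Suppose the entries of a martingale difference array are bounded by constants tending to zero, and their sums of squares tend in probability to a constant $\sigma^2$. Then their sums converge in law to $\mathcal N(0,\sigma^2)$.
* **Chaining** (Vershynin, 2018, Theorem 8.1.6). Let $X_\theta$ be a continuous process on a subset of $\mathbb R^p$ of diameter $\rho$, with increments of sub-Gaussian norm at most $\sigma|\theta-\theta'|$. For $u\ge1$, $\sup|X_\theta-X_{\theta'}|\le C_p\sigma\rho\sqrt u$ with probability at least $1-e^{-u}$.

The letter $B$ denotes a matrix $C(I+A)^j$, where the constants $C$ and $j$ may change at each occurrence. Such matrices are symmetric, commute with $A$, are closed under products, and have bounded norms on $\ell^1$, $\ell^2$ and $\ell^\infty$. We write $\beta_n=(AB)_{nn}$, with the same convention. The spectrum of $A$ lies in $[-1,1]$, so $\operatorname{tr}A^j\le\operatorname{tr}A^2$ for $j\ge2$. Consequently

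$$
B_{kl}\le(AB)_{kl}\quad(k\ne l),\qquad \beta_n\le C,\qquad\sum_n\beta_n\le CN\delta.
\tag{3}
$$

Let $Z^{k\to z}$ be $Z$ with its $k$th path replaced by $z$. For a function $F$ of $Z$, put

$$
\omega_kF(Z)=\max_{z,z'}|F(Z^{k\to z})-F(Z^{k\to z'})|,\qquad\Delta_kF=\max_Z\omega_kF(Z),
$$

and $\Delta F=(\Delta_kF)_k$. For $k\ne l$, put

$$
\Delta_{kl}F=\max_{Z,z,z'}|F(Z)-F(Z^{k\to z})-F(Z^{l\to z'})+F(Z^{k\to z,\,l\to z'})|.
$$

Some functions are defined only when all $Y_n\in\mathsf Y_n$, or all $Z_n\in\mathsf Z_n$. We extend them by composing with fixed coordinatewise retractions onto these sets. This does not increase their differences.

Call $F$ *tame* if $\Delta_kF\le C$ and $\Delta_{kl}F\le B_{kl}$. Call an array $(f_n)$ of functions of $Z$ *local* if

$$
|f_n|\le C,\qquad\Delta_kf_n\le B_{nk},\qquad\sum_n\Delta_{kl}f_n\le B_{kl}.
$$

The sum of a local array is tame. For deterministic functions $f_n$ of one path, write $\Sigma f=\sum_nf_n(Z_n)$. Write $F\simeq F'$ if $\operatorname{Var}(F-F')\le CN\delta$.

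A *field* $\xi$ and its *saturated value* $\bar\xi$ are built in a bounded number of steps of the form

$$
\xi_n=\sum_ka_{nk}b_{nk}\psi_k(Z_k,\xi_k'),\qquad
\bar\xi_n=\sum_ka_{nk}b_{nk}\lambda_k[\psi_k(\cdot,\bar\xi_k')].
$$

Here $\xi'$ is a possibly empty tuple of earlier fields, and the $b_{nk}$ are bounded deterministic matrices. The *test functions* $\psi_k(z,\cdot)$ are deterministic, and are uniformly bounded and Lipschitz on a box containing the values of $\xi_k'$ and $\bar\xi_k'$. For example, $\eta$ is a field with saturated value $\eta^\infty$.

In the *smooth case*, the $K_n(\cdot,\theta)$ and all test functions used have two continuous, uniformly bounded derivatives.

**Lemma 4.** *For a field $\xi$ and test functions $\psi_n$,*

$$
\Delta_k\xi_n\le(AB)_{nk},\qquad\Delta_k\psi_n(Z_n,\xi_n)\le B_{nk}.
$$

*In the smooth case, fields are local, and $(\psi_n(Z_n,\xi_n))$ is local for every local array $\xi$.*

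*Proof.* The first two bounds follow by induction on the construction.

Let $\Psi$ have two bounded derivatives on a convex set. Bilinear interpolation between the four values of $\xi_n$ in a mixed difference gives

$$
\Delta_{kl}\Psi(\xi_n)\le C(\Delta_{kl}\xi_n+\Delta_k\xi_n\,\Delta_l\xi_n).
$$

Let $e_n$ be the point mass at $Z_n$. Then $\psi_n(Z_n,\xi_n)=\sum_ze_n(z)\psi_n(z,\xi_n)$ is such a function of the local array $(e_n,\xi_n)$. Sum over $n$ and use $\sum_nB_{nk}B_{nl}\le B_{kl}$. Finally, averaging with the weights $a_{nk}b_{nk}$ preserves locality, because $A$ has bounded row and column sums. ∎

### A.2 Concentration, normality and linearization

**Lemma 5.**

*(a) For all $F$ and $F'$,*

$$
|\operatorname{Cov}(F,F')|\le(\Delta F)^\top B\,\Delta F',\qquad
\mathbb P(|F-\mathbb EF|>u)\le2e^{-cu^2/|\Delta F|^2}.
$$

*In the smooth case, every tame $F$ also has the following properties.*

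*(b) $N^{-1/2}(F-\mathbb EF)$ is asymptotically $\mathcal N(0,N^{-1}\operatorname{Var}F)$.*

*(c) $\operatorname{Var}F\le C\sum_n\mathbb E(\omega_nF)^2+CN\delta$.*

*(d) $F\simeq\Sigma f$ for some uniformly bounded functions $f_n$.*

*Proof.* Let $\mathcal F_t$ be generated by all paths up to time $t$, with $\mathcal F_{-1}$ trivial. Use the transition kernels to define $F_t=\mathbb E[F\mid\mathcal F_t]$ for every history. Extend $F_t$ multilinearly to $N$ measures on individual histories up to time $t$. Then

$$
F_{t-1}=F_t(\rho_1,\dots,\rho_N),
$$

where $\rho_n$ is the conditional law of $z_{n,0:t}$ given $\mathcal F_{t-1}$. By Lemma 4, $\Delta_k\rho_n\le B_{nk}$, and $(\rho_n)$ is local in the smooth case.

Consider derivatives of the multilinear extension along directions of total mass zero and unit $\ell^1$ norm. The derivative in argument $n$ is at most $\Delta_nF_t$. The mixed derivative in arguments $n\ne m$ is at most $\Delta_{nm}F_t$. Pure second derivatives vanish.

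(a) It follows that $\Delta F_{t-1}\le B\Delta F_t$, and so $\Delta F_t\le B\Delta F$ for every $t$. Reveal the variables $z_{n,t}$ one at a time, in lexicographic order of $(t,n)$. With $e_n$ now the point mass at $z_{n,0:t}$, the martingale increments of $F$ are

$$
D_{t,n}=F_t(e_1,\dots,e_{n-1},e_n-\rho_n,\rho_{n+1},\dots,\rho_N).
$$

They satisfy $|D_{t,n}|\le(B\Delta F)_n$. Orthogonality and Azuma's inequality give (a).

(b) Bilinear interpolation of the $\rho_n$ gives

$$
\Delta_{kl}F_{t-1}\le C\sum_n\Delta_nF_t\,\Delta_{kl}\rho_n+C\sum_{n\ne m}\Delta_{nm}F_t\,\Delta_k\rho_n\,\Delta_l\rho_m.
$$

By backward induction, every $F_t$ is tame. Changing the arguments of $D_{t,n}$ one at a time then gives

$$
\Delta_kD_{t,n}\le C\,\Delta_nF_t\,B_{nk}+C\sum_{m\ne n}\Delta_{nm}F_t\,B_{mk}\le B_{nk}.
$$

Since $|D_{t,n}|\le C$, the sum $Q=\sum_{t,n}D_{t,n}^2$ has $\Delta_kQ\le C$. By (a), $\operatorname{Var}Q\le CN$, while $\mathbb EQ=\operatorname{Var}F\le CN$. The martingale CLT applies.

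(c) Replacing $Z_k$ changes each $\rho_n$ by at most $B_{nk}$. Taylor's formula at the original $(\rho_n)$ gives

$$
\omega_kF_{t-1}\le\sum_nB_{kn}\,\mathbb E[\omega_nF_t\mid\mathcal F_{t-1}]+\sum_{n\ne m}B_{kn}\,\Delta_{nm}F_t\,B_{mk}.
$$

By (3), the last sum is at most $\beta_k$. Therefore $\Omega_t=\sum_n\mathbb E(\omega_nF_t)^2$ satisfies $\Omega_{t-1}\le C\Omega_t+CN\delta$. The conditional Efron–Stein inequality gives $\mathbb E\operatorname{Var}(F_t\mid\mathcal F_{t-1})\le\Omega_t$. Summing over $t$ proves (c).

(d) Put $f_n(z)=\mathbb EF(Z^{n\to z})-\mathbb EF$. These functions are bounded, and $F-\Sigma f$ is tame. With $X_{z,z'}=F(Z^{n\to z})-F(Z^{n\to z'})$, we have

$$
\omega_n(F-\Sigma f)=\max_{z,z'}|X_{z,z'}-\mathbb EX_{z,z'}|.
$$

The variable $X_{z,z'}$ does not depend on $Z_n$, and $\Delta_mX_{z,z'}\le B_{nm}$ for $m\ne n$. By (a) and (3), its variance is at most $C\sum_{m\ne n}B_{nm}^2\le\beta_n$. The number of pairs $(z,z')$ is bounded, so (c) proves (d). ∎

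### A.3 Comparison with the saturated process

**Lemma 6.** *For a field $\xi$ and test functions $\psi_n$,*

$$
\sum_n\mathbb E|\xi_n-\bar\xi_n|^2\le CN\delta,
\qquad
\sum_n\big|\mathbb E\psi_n(Z_n,\xi_n)-\lambda_n[\psi_n(\cdot,\bar\xi_n)]\big|\le CN\sqrt\delta.
$$

*In the smooth case, the last bound improves to $CN\delta$.*

*Proof.* Lemmas 4 and 5(a) give $\mathbb E|\xi_n-\mathbb E\xi_n|^2\le\beta_n$. They also give $|\operatorname{Cov}(\varphi(Z_n),\xi_n)|\le\beta_n$ for bounded $\varphi$.

Set $\alpha=1$ in the smooth case and $\alpha=2$ otherwise. In the first case use Taylor expansion about $\mathbb E\xi_n$, and in the second use the Lipschitz bound. This yields

$$
|\mathbb E\psi_n(Z_n,\xi_n)-\mathbb E\psi_n(Z_n,\mathbb E\xi_n)|\le C\beta_n^{1/\alpha}.
$$

Let $\tau_{n,t}$ be the total variation distance between the true and saturated laws of $z_{n,0:t}$. If $\psi_n$ uses its path argument only up to time $t$, then

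$$
\big|\mathbb E\psi_n(Z_n,\xi_n)-\lambda_n[\psi_n(\cdot,\bar\xi_n)]\big|
\le C\big(\beta_n^{1/\alpha}+|\mathbb E\xi_n-\bar\xi_n|+\tau_{n,t}\big).
\tag{4}
$$

For each history $z_{0:t+1}$, apply (4) to $\mathbf 1\{z_{n,0:t}=z_{0:t}\}\,\kappa_n(z_{t+1}\mid z_t,\eta_{n,t})$. We obtain

$$
\tau_{n,t+1}\le C\Big(\beta_n^{1/\alpha}+\sum_ka_{nk}\tau_{k,t}+\tau_{n,t}\Big),\qquad\tau_{n,0}=0.
$$

Since $A$ is a contraction on $\ell^\alpha$, we have $\sum_n\tau_{n,T}^\alpha\le CN\delta$. Induction on the construction of $\xi$, using (4), now gives $\sum_n|\mathbb E\xi_n-\bar\xi_n|^\alpha\le CN\delta$. The claims follow from the variance bound, (4) and Cauchy–Schwarz. ∎

## B Consistency and rate of the maximum CAL estimator

### B.1 Proof of Theorem 1

By Assumption 3, the denominators defining $\phi_{n,t}$ on $\mathsf Y_n$ are at least $m_0$. So $\phi_{n,t}$ and $\log q_n$ are uniformly bounded, Lipschitz in $\eta$ and equicontinuous in $\theta$. Hence $\tilde\eta(\theta)$ is a field with saturated value $\bar\eta(\theta)$. Lemmas 4–6 give, for each $\theta$,

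$$
\mathbb P\big(|\ell(\theta)/N-\bar\ell(\theta)|>\epsilon+C\sqrt\delta\big)\le2e^{-cN\epsilon^2}.
$$

Induction on $t$ in (1) and (2) shows that $\ell/N$ and $\bar\ell$ have a deterministic modulus of continuity independent of $N$. A union bound over a finite net gives

$$
\mathbb P\Big(\sup_\theta|\ell(\theta)/N-\bar\ell(\theta)|>\epsilon+C\sqrt\delta\Big)\le C_\epsilon e^{-N/C_\epsilon}.
\tag{5}
$$

The tower property gives the identity

$$
\sum_yq_k(y\mid\eta,\theta)\,\phi_{k,t}(y,\eta,\theta)=\sum_zp_k(z\mid\eta,\theta)\,x_t.
$$

By induction on $t$, it implies $\bar\eta(\theta^\star)=\eta^\infty(\theta^\star)$. For general $\theta$, put $\bar q_k=q_k(\cdot\mid\bar\eta_k(\theta),\theta)$. Replacing $\nu_k^{\theta^\star}$ by $\bar q_k$ in (2) and using the same identity gives

$$
|\bar\eta_{n,t}(\theta)-\eta^\infty_{n,t}(\theta)|
\le C\sum_ka_{nk}\Big(|\nu_k^{\theta^\star}-\bar q_k|+\sum_{t'<t}|\bar\eta_{k,t'}(\theta)-\eta^\infty_{k,t'}(\theta)|\Big).
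$$

Thus $\sum_n|\bar\eta_n(\theta)-\eta_n^\infty(\theta)|^2\le C\sum_n|\nu_n^{\theta^\star}-\bar q_n|^2$. Also $|\bar q_n-\nu_n^\theta|\le C|\bar\eta_n(\theta)-\eta_n^\infty(\theta)|$. The triangle and Pinsker inequalities yield

$$
c\,h_N(\theta)^2\le\frac1N\sum_n\operatorname{KL}(\nu_n^{\theta^\star}\,\|\,\bar q_n)=\bar\ell(\theta^\star)-\bar\ell(\theta).
\tag{6}
$$

At $\theta=\hat\theta_N$, the right side is at most $2\sup|\ell/N-\bar\ell|$. Now use (5), and Borel–Cantelli for the almost sure statement. ∎

### B.2 Dense interaction with random covariates

The setting of Rimella et al. has $a_{nk}=1/N$ and $d_{nk}=d(w_n,w_k,\cdot)$, with i.i.d. covariates $w_n\sim\Gamma$ determining $p_{n,0}$, $K_n$ and $G_n$. To their assumptions we add two explicit conditions:

* $d$ is continuous in $\theta$, uniformly in the covariates;
* the nonzero entries of $p_0$, $K$ and $G$ are bounded away from zero.

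Their proof also relies on continuity of the contrast and on such a lower bound. Our Assumptions 1–3 and 5 then hold for every realization of the covariates.

Let $\eta^\infty(w,\theta)$, $\lambda_w^\theta$ and $\nu_w^\theta$ be the saturated quantities obtained by integrating against $\Gamma$ instead of summing over $k$. Hoeffding's inequality conditional on $w_n$, a union bound and Borel–Cantelli give

$$
\max_{n\le N}\Big|\frac1N\sum_kd(w_n,w_k,\theta)^\top\lambda_{w_k}^\theta[x_t]-\eta_t^\infty(w_n,\theta)\Big|\to0\quad\text{a.s.}
$$

Induction on $t$ gives $\max_n|\nu_n^\theta-\nu_{w_n}^\theta|\to0$. By the strong law and equicontinuity, almost surely and uniformly in $\theta$,

$$
h_N(\theta)^2\to h(\theta)^2=\int|\nu_w^\theta-\nu_w^{\theta^\star}|^2\,\Gamma(dw).
$$

Theorem 1 and compactness show that $\hat\theta_N$ converges almost surely to $\{h=0\}$. This is the set of observationally equivalent parameters described in their paper.

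Suppose also that the first two sentences of Assumption 4 hold, that $h$ vanishes only at $\theta^\star$, and that $h^2$ has a nonsingular Hessian there. Uniform convergence and bounded third derivatives imply convergence of the Hessians of $h_N^2$. So the inequality in Assumption 4 holds almost surely for large $N$, and Theorems 2(a,b) and 3 apply conditionally on the covariates.

### B.3 Proof of Theorem 2

**(a)** Differentiate (1) and (2). The array $\nabla\tilde\eta$ is a smooth field with saturated value $\nabla\bar\eta$. The array $\nabla^2\tilde\eta$ is a field with saturated value $\nabla^2\bar\eta$. Lemmas 4 and 6 show, uniformly in $\theta$, that $\nabla\ell$ is tame and that

$$
|\mathbb E\nabla\ell/N-\nabla\bar\ell|\le C\delta,\qquad
\Delta_k\nabla^2\ell\le C,\qquad
|\mathbb E\nabla^2\ell/N-\nabla^2\bar\ell|\le C\sqrt\delta.
\tag{7}
$$

The third derivatives of $\ell/N$ and $\bar\ell$ are bounded.

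By (6) and Assumption 4, $\bar\ell(\theta^\star)-\bar\ell(\theta)\ge c|\theta-\theta^\star|^2$. Hence $H_N\succeq cI$. Since $\ell(\hat\theta_N)\ge\ell(\theta^\star)$, we also have

$$
c|\hat\theta_N-\theta^\star|^2\le|\hat\theta_N-\theta^\star|\,\sup_\theta|\nabla\ell/N-\nabla\bar\ell|.
$$

The same argument with $\mathbb E\ell$ in place of $\ell$ gives $|\theta_N^\circ-\theta^\star|\le C\delta$.

By (7) and Lemma 5(a), the process $\nabla\ell-\mathbb E\nabla\ell$ has increments of sub-Gaussian norm at most $C\sqrt N|\theta-\theta'|$. Its value at $\theta^\star$ has sub-Gaussian norm at most $C\sqrt N$. Chaining bounds its supremum by $C\sqrt{Nu}$ with probability at least $1-e^{-u}$. Together with (7), this proves (a).

**(b)** For large $N$, the point $\theta_N^\circ$ is interior, so $\mathbb E\nabla\ell(\theta_N^\circ)=0$. With probability tending to one, $\hat\theta_N$ is interior too. By (7), Lemma 5(a) and the bound on third derivatives,

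$$
0=\nabla\ell(\theta_N^\circ)-N\big(H_N+o_{\mathbb P}(1)\big)(\hat\theta_N-\theta_N^\circ).
$$

Each coordinate of $\nabla\ell(\theta_N^\circ)-\nabla\ell(\theta^\star)$ has variance at most $CN\delta^2$. Therefore

$$
\sqrt N(\hat\theta_N-\theta_N^\circ)=H_N^{-1}N^{-1/2}\big(\nabla\ell(\theta^\star)-\mathbb E\nabla\ell(\theta^\star)\big)+o_{\mathbb P}(1).
$$

Apply Lemma 5(b) to linear combinations of the coordinates.

**(c)** Take $T=1$, $\Theta=[1,3]$ and $\theta^\star=2$. Each individual is initially infective with probability $1/2$, and infectives remain infective. A susceptible stays susceptible with probability $e^{-\theta-\eta_n}$, where $\eta_n=\sum_ka_{nk}\mathbf 1\{k\text{ is initially infective}\}$. States at time $1$ are observed exactly.

Let $\iota_n$ indicate that $n$ is susceptible at time $1$. Both the CAL and the saturated law give this event probability

$$
\mu_n(\theta)=\tfrac12\exp\Big(-\theta-\tfrac12\sum_ka_{nk}\Big).
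$$

The three possible state paths have probabilities bounded below, and $\mu_n'=-\mu_n\le-c$. So Assumptions 2–5 hold with universal constants. The score is

$$
\ell'(\theta)=\sum_n\frac{\mu_n(\theta)-\iota_n}{1-\mu_n(\theta)}.
$$

Independence of the initial states gives

$$
\mathbb E\iota_n=\mu_n(\theta^\star)\,e^{a_{nn}/2}\prod_{k\ne n}\cosh(a_{nk}/2)
\ge\mu_n(\theta^\star)\Big(1+\tfrac18(A+A^2)_{nn}\Big).
$$

Thus $|\mathbb E\ell'(\theta^\star)|\ge cN\delta$. Conditioning on the initial states gives $\operatorname{Var}\ell'(\theta^\star)\ge cN$.

Finally, $|\ell'(\theta^\star)|\le CN|\hat\theta_N-\theta^\star|$. For an interior maximizer, this follows from $\ell'(\hat\theta_N)=0$ and $|\ell''|\le CN$. For a boundary maximizer, it follows from $|\hat\theta_N-\theta^\star|=1$ and $|\ell'|\le CN$. Squaring and taking expectations gives the bound on the mean squared error. The same argument for $\mathbb E\ell$ gives the bound on $\theta_N^\circ$. ∎

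### B.4 Variance inflation and inefficiency

In the last example take $a_{nk}=1/N$, and put $\mu=\frac12e^{-5/2}$. Given the initial infective fraction $\bar x$, the sum $\sum_n\iota_n$ is binomial with parameters $N(1-\bar x)$ and $e^{-2-\bar x}$. The law of total variance gives

$$
N^{-1}\operatorname{Var}\sum_n\iota_n\to\mu(1-2\mu)+\tfrac94\mu^2.
$$

Hence $V_N/H_N\to\varrho=(1+\mu/4)/(1-\mu)>1$.

Next isolate half of the population, and give the other half mutual weights $2/N$. Write $\ell=\ell_1+\ell_2$ for the two halves, and let $H^{(1)},H^{(2)}>0$ be their limiting contributions to $H_N$. The limiting variance of $\sqrt N(\hat\theta_N-\theta^\star)$ is

$$
\frac{H^{(1)}+\varrho H^{(2)}}{(H^{(1)}+H^{(2)})^2}>\frac1{H^{(1)}+H^{(2)}/\varrho}.
$$

The Cramér–Rao inequality for $\ell_1'(\theta^\star)+\ell_2'(\theta^\star)/\varrho$ shows that the Fisher information per individual is at least $H^{(1)}+H^{(2)}/\varrho+o(1)$. By Theorem 3, $\check\theta_N$ has strictly smaller limiting variance than $\hat\theta_N$.

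## C Exact likelihood and efficiency

Assumptions 1–5 now hold. In C.1 and C.2 the data-generating parameter is any $\theta\in\Theta$, and bounds are uniform in it. Vector quantities are treated one coordinate at a time. We write $\varepsilon(\delta)$ for a bound that tends to zero with $\delta$, uniformly in $N$, $A$ and $\theta$.

Since $\lambda_n\ge m_0$ on $\mathsf Z_n$, the squared norm $\|f\|^2$ is uniformly equivalent to $N^{-1}\sum_n\operatorname{osc}(f_n)^2$. By Lemma 5(a),

$$
\Sigma f-\mathbb E\Sigma f\ \text{ has sub-Gaussian norm at most }C\sqrt N\|f\|.
\tag{8}
$$

Call $f\in\mathcal H$ *bounded* if $\|f\|_\infty=\max_n\operatorname{osc}(f_n)\le C$. The array $s$ is bounded. The adjoint of $R$ is

$$
(R^*f)_n=\sum_tv_{n,t}\sum_ka_{nk}\operatorname{Cov}_{\lambda_k}(d_{nk}^\top x_t,f_k).
$$

By Assumption 1, the operators $R$, $R^*$, $U$ and $U^*$ are uniformly bounded in both norms.

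Let $S^c=\nabla\log P_\theta(Z)$ be the complete-data score. The exact score is $S=\nabla\log P_\theta(Y)=\mathbb E[S^c\mid Y]$.

### C.1 Covariances of additive statistics

**Lemma 7.** *We have $S^c\simeq\Sigma(s-Rs)$. For bounded $f$ and $f'$,*

$$
N^{-1}\operatorname{Cov}(\Sigma f,\Sigma f')=\langle Uf,Uf'\rangle+O(\sqrt\delta).
\tag{9}
$$

*Proof.* For a bounded array $u$, put $u_{n,t}=\lambda_n[u_n\mid z_{0:t}]$ and

$$
\mathcal M(u)=\sum_n\sum_{t=0}^T\big(u_{n,t}(Z_n)-\mathbb E[u_{n,t}(Z_n)\mid\mathcal F_{t-1}]\big).
$$

The summands are orthogonal. Their conditional variances are Lipschitz functions of $(Z_n,\eta_n)$, whose saturated means add up over $t$ to $\operatorname{Var}_{\lambda_n}u_n$. Lemma 6 gives

$$
\mathbb E\mathcal M(u)^2=N\|u\|^2+O(N\sqrt\delta).
\tag{10}
$$

We claim that $\mathcal M(u)\simeq\Sigma(u-Ru)$. For $0\le t<T$, put $c_{n,t}=\operatorname{Cov}_{\lambda_n}(v_{n,t},u_n)$ and

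$$
\psi_{n,t}(z,\eta_t)=\sum_{z'}\kappa_n(z'\mid z_t,\eta_t)\,u_{n,t+1}(z_{0:t},z')-u_{n,t}(z_{0:t}).
$$

This function vanishes at $\eta_t=\eta^\infty_{n,t}$. Its derivative there has $\lambda_n$-mean $\lambda_n[v_{n,t}u_{n,t+1}]=c_{n,t}$. Also $\Sigma(Ru)=\sum_{n,t}c_{n,t}\eta_{n,t}$. By telescoping, $\mathcal M(u)-\Sigma(u-Ru)$ differs by a constant from the tame function

$$
X=\sum_n\chi_n(Z_n,\eta_n),\qquad
\chi_n(z,\eta)=\sum_t\big[c_{n,t}(\eta_t-\eta^\infty_{n,t})-\psi_{n,t}(z,\eta_t)\big].
$$

We have $\chi_n(z,\eta_n^\infty)=0$. Moreover, the fields

$$
\xi_{k,t}=\sum_na_{kn}\,d_{nk}\,\partial_{\eta_t}\chi_n(Z_n,\eta_n)
$$

have saturated value zero.

Replacing $Z_k$ changes the $k$th term of $X$ by at most $C(|\eta_k-\eta_k^\infty|+a_{kk})$. Expand each other term to first order in $\eta_n$, with remainder $O(a_{nk}^2)$. This gives

$$
\omega_kX\le C\big(|\eta_k-\eta_k^\infty|+|\xi_k|+(A+A^2)_{kk}\big).
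$$

Lemmas 6 and 5(c) yield $\operatorname{Var}X\le CN\delta$, which proves the claim. Taking $u=Uf$ in (10) and polarizing proves (9).

Finally, write $S^c=\sum_{n,t}\sigma_{n,t}$, where $\sigma_{n,t}$ is the score of the conditional law of $z_{n,t}$ given $\mathcal F_{t-1}$. It is a Lipschitz function of $Z_n$ and of the fields $\eta_n$ and $\nabla_\theta\eta_n$. Let $\bar\sigma_{n,t}$ be obtained by replacing these fields with their saturated values. Under $\lambda_n$, the $\bar\sigma_{n,t}$ are martingale differences with sum $s_n$.

Hence $S^c-\mathcal M(s)$ is the sum of the variables $\sigma_{n,t}-\bar\sigma_{n,t}$, each centered given $\mathcal F_{t-1}$. By orthogonality and Lemma 6, its second moment is at most $\sum_{n,t}\mathbb E|\sigma_{n,t}-\bar\sigma_{n,t}|^2\le CN\delta$. The claim with $u=s$ finishes the proof. ∎

**Lemma 8.**

*(a) The maps $\theta\mapsto g^\theta$, in the norm $\|\cdot\|$, and $\theta\mapsto J_N(\theta)$ are uniformly bounded and Lipschitz.*

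*(b) For every $\epsilon>0$, there is $g'\in\mathcal H_Y$ with $\|g'\|_\infty\le C_\epsilon$ and $\|g^\theta-g'\|\le\epsilon$.*

*(c) $J_N(\theta^\star)\succeq cI$.*

*Proof.* The normal equations for $g=g^\theta$ are

$$
\langle Ug,Uf\rangle=\langle s,Uf\rangle\qquad(f\in\mathcal H_Y).
\tag{11}
$$

The form on the left is uniformly coercive, because $U^{-1}=I-R$ is bounded. The space $\mathcal H_Y$ does not depend on $\theta$. The pressures $\eta_n^\infty(\theta)$ are uniformly Lipschitz in $\theta$, and hence so are $s$, $U$ and the inner product. Subtracting (11) at two parameter values proves (a).

Let $\Pi$ be the orthogonal projection onto $\mathcal H_Y$. It takes conditional expectations given the record under each $\lambda_n$, so it is bounded in both norms. On $\mathcal H_Y$, the operator $Q=\Pi U^*U$ satisfies $cI\preceq Q\preceq CI$. For a small constant $\tau>0$,

$$
g=\tau\sum_{j\ge0}(I-\tau Q)^j\,\Pi U^*s.
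$$

The series converges geometrically in $\|\cdot\|$, and each partial sum is bounded in $\|\cdot\|_\infty$. This proves (b).

For (c), fix an array $u$ and differentiate $\lambda_n^\theta[u_n]$, using

$$
\nabla\eta_{n,t}^\infty=\sum_ka_{nk}\big((\nabla d_{nk})^\top\lambda_k[x_t]+(\nabla\lambda_k[x_t])^\top d_{nk}\big).
$$

The result is

$$
\frac1N\sum_n(\nabla\lambda_n)[u_n]=\langle s,u\rangle+\frac1N\sum_k(\nabla\lambda_k)[(Ru)_k].
$$

Taking $u=Uf$ gives $N^{-1}\sum_n(\nabla\lambda_n)[f_n]=\langle s,Uf\rangle$.

For a unit vector $e$, choose $f_n(y)=e^\top\nabla\nu_n^{\theta^\star}(y)$ and put $\alpha=N^{-1}\sum_{n,y}f_n(y)^2$. Assumption 4 gives $\alpha\ge c_0^2$. Also $\langle e^\top s,Uf\rangle=\alpha$ and $\|Uf\|^2\le C\alpha$. By (11) and Cauchy–Schwarz, $e^\top J_Ne\ge\alpha/C$. ∎

By (8) and Lemma 8(b), formula (9) remains valid, with error $\varepsilon(\delta)$, when either or both arrays are coordinates of $g^\theta$.

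### C.2 The exact score is nearly additive

**Lemma 9.** $\operatorname{Var}(S-\Sigma g^\theta)\le N\varepsilon(\delta)$.

*Proof.* **Full conditionals.** Write $e_m$ for the point mass at $Z_m$. Each term $\log p_m(Z_m\mid\eta_m)$ of $\log P_\theta(Z)$ is a function of $(e_m,\eta_m)$ with three bounded derivatives. This argument is a sum of contributions from single individuals, and the contribution of $k$ has oscillation at most $B_{mk}$. So, for $j\le3$, every mixed difference of $\log P_\theta$ in distinct coordinates $k_1,\dots,k_j$ is at most $C\sum_m\prod_iB_{mk_i}$.

Fix reference paths $z_n^\circ\in\mathsf Z_n$. For $z\in\mathsf Z_n$, set

$$
\gamma_n^z=\log P_\theta(Z^{n\to z})-\log P_\theta(Z^{n\to z_n^\circ}).
$$

This does not depend on $Z_n$. The bounds for $j=1,2,3$ show that $(\gamma_n)$ is local.

Given the other paths $Z_{-n}$, the law of $Z_n$ is proportional to $e^{\gamma_n^z}$. So it gives mass at least $c$ to each point of $\mathsf Z_n$. Conditioning also on $Y_n$ restricts this law to paths with record $Y_n$. The resulting probabilities are smooth functions of $(Z_n,\gamma_n)$.

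**One update.** For bounded $f$, define

$$
W(f)=\sum_n\big(f_n(Z_n)-\mathbb E[f_n(Z_n)\mid Z_{-n},Y_n]\big).
$$

Then $\mathbb E[W(f)\mid Y]=0$, and $W(f)$ is tame by Lemma 4.

Let $o_n$ be the largest value of $|f_n(z)-f_n(z')|$ over paths in $\mathsf Z_n$ with the same record. Put $\mathcal E(f)=\sum_no_n^2$. The lower bound on the full conditionals gives

$$
\operatorname{Cov}(\Sigma f,W(f))=\sum_n\mathbb E\operatorname{Var}(f_n(Z_n)\mid Z_{-n},Y_n)\ge c\,\mathcal E(f).
$$

The $n$th term of $W(f)$ is at most $o_n$ in absolute value. It changes by at most $B_{nk}o_n$ when $Z_k$ is replaced. Lemma 5(a) therefore gives $\operatorname{Var}W(f)\le C\mathcal E(f)$. The constants in these two bounds do not depend on $f$. Hence there is a constant $\tau>0$ such that

$$
\operatorname{Var}(\Sigma f-\tau W(f))\le\operatorname{Var}\Sigma f-c\,\mathcal E(f).
\tag{12}
$$

**Iteration.** Fix an integer $L$ and put $f^0=s-Rs$. By Lemma 5(d), we can choose bounded arrays $f^1,\dots,f^L$ such that

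$$
\Sigma f^{j+1}\simeq\Sigma f^j-\tau W(f^j),
$$

with constants depending on $L$. Summing (12), and using $\operatorname{Var}\Sigma f^0\le CN$, gives

$$
\sum_{j<L}\mathcal E(f^j)\le CN+C_LN\sqrt\delta.
$$

Choose $j<L$ with $\mathcal E(f^j)\le CN/L+C_LN\sqrt\delta$.

Put $\tilde g=\Pi f^j$, a bounded element of $\mathcal H_Y$. It differs from $f^j$ by at most $o_n$ in coordinate $n$. So (8) gives $\operatorname{Var}(\Sigma f^j-\Sigma\tilde g)\le C\mathcal E(f^j)$.

By Lemma 7 and the construction, $S^c\simeq\Sigma f^j+\tau\sum_{i<j}W(f^i)$. Conditional expectation given $Y$ annihilates each $W(f^i)$, fixes $\Sigma\tilde g$, and does not increase variance. Therefore

$$
\operatorname{Var}(S-\Sigma\tilde g)\le CN/L+C_LN\sqrt\delta.
\tag{13}
$$

**Identification.** Put $g=g^\theta$ and $X=S-\Sigma g$, so that $\operatorname{Var}X\le CN$. For $f=\tilde g$ or $f=g$, the statistic $\Sigma f$ is a function of $Y$. By Lemma 7, the extension of (9), and (11),

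$$
\frac1N\operatorname{Cov}(X,\Sigma f)=\frac1N\operatorname{Cov}(S^c-\Sigma g,\Sigma f)
=\langle s-Ug,Uf\rangle+O(\varepsilon_L(\delta))=O(\varepsilon_L(\delta)).
$$

Here $\varepsilon_L(\delta)\to0$ as $\delta\to0$, for fixed $L$. Write

$$
\operatorname{Var}X=\operatorname{Cov}(X,S-\Sigma\tilde g)+\operatorname{Cov}(X,\Sigma\tilde g-\Sigma g).
$$

By (13), $N^{-1}\operatorname{Var}X\le C(1/L+C_L\sqrt\delta)^{1/2}+C\varepsilon_L(\delta)$. Let $\delta\to0$, and then $L\to\infty$. ∎

### C.3 Proof of Theorem 3

The bounds on $J_N$ are in Lemma 8. Put $\mathsf m(\theta,\vartheta)=\mathbb E_\theta F^\vartheta(Y)$. Its derivative in $\theta$ is $N^{-1}\operatorname{Cov}_\theta(\Sigma g^\vartheta,S^c)$. Lemmas 7 and 8, together with (8) and (11), give

$$
\nabla_\theta\mathsf m(\theta,\vartheta)=J_N+O\big(|\theta-\theta^\star|+|\vartheta-\theta^\star|+\varepsilon(\delta)\big).
\tag{14}
$$

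**(a)** The extension of (9) gives $\operatorname{Var}\Lambda_N=J_N+o(1)$. Lemma 9 then gives the Fisher information. For normality, apply Lemma 5(b) to the bounded approximations in Lemma 8(b), and control the remainder by (8).

For $\tau\in[0,1]$, put $\theta_\tau=\theta^\star+\tau u/\sqrt N$ and

$$
X_\tau=S(\theta_\tau)-N\big(F^{\theta^\star}(Y)-\mathsf m(\theta_\tau,\theta^\star)\big).
$$

Under $\theta_\tau$, this variable has mean zero. By Lemma 9, Lemma 8(a) and (8), its second moment is $o(N)$, uniformly in $\tau$.

The one-step conditional laws have fixed supports. Their probabilities are bounded below on those supports and are Lipschitz in $\theta$. Successive conditioning therefore gives

$$
\mathbb E_{\theta_\tau}\Big[\big(P_{\theta^\star}(Z)/P_{\theta_\tau}(Z)\big)^2\Big]\le(1+C|u|^2/N)^{N(T+1)}\le e^{C|u|^2}.
$$

By Cauchy–Schwarz, $\mathbb E_{\theta^\star}|X_\tau|=o(\sqrt N)$ uniformly in $\tau$. Using (14), the log-likelihood ratio is

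$$
\frac1{\sqrt N}\int_0^1u^\top S(\theta_\tau)\,d\tau=\int_0^1u^\top(\Lambda_N-\tau J_Nu)\,d\tau+o_{\mathbb P}(1).
$$

This proves (a).

**(b) and (c)** Put $\zeta(\vartheta)=F^\vartheta(Y)-\mathsf m(\theta^\star,\vartheta)$, so that $\zeta(\theta^\star)=\Lambda_N/\sqrt N$. By (8), Lemma 8(a) and chaining, for any deterministic $\rho_N>0$,

$$
\sup_{|\vartheta-\theta^\star|\le\rho_N}|\zeta(\vartheta)-\zeta(\theta^\star)|=O_{\mathbb P}(\rho_N/\sqrt N).
\tag{15}
$$

In particular, $\zeta(\hat\theta_N)=O_{\mathbb P}(N^{-1/2})$.

Let $\zeta_j=\bar F_j-\mathsf m(\theta^{(j)},\hat\theta_N)$ be the simulation error. Given the data and the earlier simulations, it is centered, with sub-Gaussian norm at most $C/\sqrt{rN}$ by (8). Hence

$$
\max_{j<r}|\zeta_j|=O_{\mathbb P}\Big(\sqrt{\frac{\log r}{rN}}\Big)=o_{\mathbb P}(N^{-1/2}).
$$

By Lemma 8, $J_N(\vartheta)^{-1}$ is bounded on a fixed neighborhood of $\theta^\star$. When $\hat\theta_N$ lies there, (14) shows that the update before projection equals

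$$
\theta^\star+J_N(\hat\theta_N)^{-1}\big(\zeta(\hat\theta_N)-\zeta_j\big)+E_j(\theta^{(j)}-\theta^\star),
\tag{16}
$$

where the matrix $E_j$ has norm at most $C\big(|\hat\theta_N-\theta^\star|+|\theta^{(j)}-\theta^\star|+\varepsilon(\delta)\big)$.

Choose a small ball of radius $\rho$ about $\theta^\star$, contained in $\Theta$ and in this neighborhood. Take $\rho$ and $\delta_0$ so small that $E_j$ has norm at most $1/e$ whenever $\delta\le\delta_0$ and both $\hat\theta_N$ and $\theta^{(j)}$ lie in the ball. After decreasing $\delta_0$, Theorem 2(a) puts $\hat\theta_N$ in the ball with probability tending to one.

By induction in (16), with probability tending to one, every iterate stays in the ball and the projection is inactive. Moreover, uniformly in $j\le r$,

$$
|\theta^{(j)}-\theta^\star|\le\rho e^{-j}+O_{\mathbb P}(N^{-1/2}).
$$

Taking $j=r$ proves (c).

Now suppose $\delta\to0$. Then $\theta^{(r-1)}-\theta^\star=O_{\mathbb P}(N^{-1/2})$ and $E_{r-1}=o_{\mathbb P}(1)$. Theorem 2(a), Lemma 8(a) and (15) give

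$$
J_N(\hat\theta_N)=J_N+o_{\mathbb P}(1),\qquad\sqrt N\,\zeta(\hat\theta_N)=\Lambda_N+o_{\mathbb P}(1).
$$

Substituting in (16) with $j=r-1$ gives the expansion in (b). The limit law follows from (a). ∎
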